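# A Projection Proof of the Error Bound for Two-Step Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Two-step linear discriminant analysis (LDA) computes one LDA score for each subgroup of features and combines the scores by a second LDA. For two normal classes with known means and a known common separable covariance matrix, Huy, Frenzel and Bandt bounded its error rate in terms of the LDA error rate and the condition number of the temporal correlation matrix. We give a short, self-contained proof of their bound. In standardized coordinates, two-step LDA replaces the difference of the means by its orthogonal projection onto a subspace. Both halves of the bound then follow from Pythagoras' theorem, without the Kantorovich inequality or the Bayes optimality of LDA.

## 1 Introduction

Linear discriminant analysis (LDA) separates two equally likely classes with distributions $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ on $\mathbb{R}^d$. It assigns an observation $X$ to the first class exactly when the score

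$$\delta(X)=(X-\mu)^T\Sigma^{-1}\alpha,\qquad \alpha=\mu_1-\mu_2,\quad \mu=\tfrac12(\mu_1+\mu_2),$$

is positive. Since $\Sigma$ is hard to estimate when $d$ is large, one looks for rules which use only part of it. What such a rule loses can be measured by comparing its error rate with that of LDA when all parameters are known. We work in this setting, with $\Sigma$ positive definite except in Remark 2.

Bickel and Levina (2004) made this comparison for the independence rule, which keeps only the diagonal of $\Sigma$. Huy et al. (2014) introduced two-step LDA for EEG data and adapted the comparison to it, assuming that $\Sigma$ is separable. Their proof determines the joint distribution of the subgroup scores and applies the independence rule to them. The optimality of LDA is invoked twice, to place two-step LDA between ordinary LDA and this auxiliary rule. The error of the auxiliary rule is expressed by a quotient of three quadratic forms, which is bounded by the Kantorovich inequality. This is the only earlier proof known to us. (The thesis of Huy (2013) extends the method to more steps; we have seen only its abstract.)

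In this note we show that the loss of two-step LDA is the squared distance from a point to a subspace. It is nonnegative, which gives the lower bound for the error rate. It is at most the squared distance to any one point of the subspace, which gives the upper bound. No auxiliary classifier has to be analysed, and the quotient of quadratic forms does not arise.

The ingredients have earlier sources. The projection formula in Sect. 2 is familiar from least squares. The sum of the scores and the matrix $U_0\otimes I$ in Sect. 3 both occur in Huy et al. (2014). The scaling factor in Sect. 4 is the optimal step size of Richardson's iteration, and comparison with that step is a textbook way to analyse steepest descent, see Greenbaum (1997). It also appears in the operator trigonometry of Gustafson (2007), which is closely tied to the Kantorovich inequality. Our contribution is to apply this comparison directly to two-step LDA. All that we need is proved below from elementary linear algebra.

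## 2 Two-step LDA as a Projection

Split $X$ into subgroups $X_1,\dots,X_q\in\mathbb{R}^p$, where $pq=d$. The two-step score is

$$\delta^\star(X)=\delta\big(\delta(X_1),\dots,\delta(X_q)\big),$$

where each $\delta$ is formed with the class means and the covariance matrix of its own argument. A subgroup whose two class means agree has score zero. To include this case, we use the Moore–Penrose inverse, written $(\cdot)^+$, in the second step. This amounts to omitting the zero scores.

Take any square matrix $C$ with $CC^T=\Sigma$, and define $Z$ and $\beta$ by

$$X-\mu=CZ,\qquad \alpha=C\beta .$$

In the two classes, $Z$ has the distributions $N(\pm\beta/2,\,I)$. Let $\Phi$ be the standard normal distribution function and $\|\cdot\|$ the Euclidean norm.

**Proposition 1.** *Let $A$ be a matrix with $d$ rows, and $P$ the orthogonal projection onto its column space. Then LDA applied to $A^TZ$ has error rate $\Phi(-\|P\beta\|/2)$.*

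*Proof.* The vector $A^TZ$ has class means $\pm A^T\beta/2$ and covariance matrix $A^TA$, so its score is

$$Z^TA(A^TA)^{+}A^T\beta=Z^TP\beta .$$

This is normal with means $\pm\|P\beta\|^2/2$ and variance $\|P\beta\|^2$. If $P\beta\ne0$, it has the wrong sign with probability $\Phi(-\|P\beta\|/2)$ in each class. If $P\beta=0$, the rule is constant and its error rate is $1/2=\Phi(0)$. ∎

Ordinary LDA has score $\delta(X)=Z^T\beta$, which is the case $A=I$. Each subgroup score is a linear form in $X-\mu$, so $\delta(X_i)=Z^Ta_i$ for some $a_i\in\mathbb{R}^d$. Two-step LDA is therefore the case $A=(a_1,\dots,a_q)$. Hence the error rates $e_1$ of LDA and $e_2$ of two-step LDA are

$$e_1=\Phi(-\|\beta\|/2),\qquad e_2=\Phi(-\|P\beta\|/2), \tag{1}$$

where from now on $P$ projects onto $W=\operatorname{span}(a_1,\dots,a_q)$.

## 3 Separable Models

Let $X_i$ collect the measurements at $p$ locations at the $i$-th of $q$ time points. The model is separable if $\Sigma=U\otimes V$, with a $q\times q$ temporal covariance matrix $U=(u_{ij})$ and a $p\times p$ spatial covariance matrix $V$. Put $D_U=\operatorname{diag}(u_{11},\dots,u_{qq})$. The temporal correlation matrix is $U_0=D_U^{-1/2}UD_U^{-1/2}$.

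We choose $C=(D_U^{1/2}U_0^{1/2})\otimes V^{1/2}$, which satisfies $CC^T=U\otimes V$. Since $X_i$ has covariance matrix $u_{ii}V$, the subgroup scores add up to

$$\sum_{i=1}^q\delta(X_i)=(X-\mu)^T(D_U^{-1}\otimes V^{-1})\,\alpha=Z^TM\beta,$$

where

$$M=C^T(D_U^{-1}\otimes V^{-1})\,C=U_0\otimes I .$$

Consequently

$$M\beta=a_1+\dots+a_q\in W. \tag{2}$$

## 4 The Error Bound

We can now prove the theorem of Huy et al. (2014).

**Theorem 1.** *Consider two equally likely normal classes with known means and a known common positive definite covariance matrix $\Sigma=U\otimes V$. Let $\kappa=\lambda_{\max}/\lambda_{\min}$ be the ratio of the extreme eigenvalues of $U_0$. Then the error rates $e_1$ of LDA and $e_2$ of two-step LDA satisfy*

$$e_1\le e_2\le\Phi\left(\frac{2\sqrt\kappa}{1+\kappa}\,\Phi^{-1}(e_1)\right). \tag{3}$$

*Proof.* Put $t=2/(\lambda_{\min}+\lambda_{\max})$ and $\rho=(\kappa-1)/(\kappa+1)$. The symmetric matrix $M=U_0\otimes I$ has the same eigenvalues as $U_0$, so those of $I-tM$ lie between $1-t\lambda_{\max}=-\rho$ and $1-t\lambda_{\min}=\rho$. The point of $W$ nearest to $\beta$ is $P\beta$, and $tM\beta\in W$ by (2). Thus, by Pythagoras' theorem,

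$$0\le\|\beta\|^2-\|P\beta\|^2=\|\beta-P\beta\|^2\le\|\beta-tM\beta\|^2\le\rho^2\|\beta\|^2 .$$

As $1-\rho^2=4\kappa/(1+\kappa)^2$, this says

$$\|\beta\|\ \ge\ \|P\beta\|\ \ge\ \frac{2\sqrt\kappa}{1+\kappa}\,\|\beta\| .$$

Applying the decreasing function $x\mapsto\Phi(-x/2)$ and using (1) gives (3). ∎

## 5 Sharpness and Singular Data

The proof is complete at this point. We add two remarks which follow from the same description of the error rates.

*Remark 1.* The upper bound in (3) is attained for every $\kappa\ge1$ and every $e_1\in(0,1/2)$. With $\rho$ as above and $s>0$, take $p=q=2$ and

$$U=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad V=I,\qquad \alpha=(s,0,0,s)^T .$$

Then $U_0=U$ has condition number $\kappa$, and $\|\beta\|^2=\alpha^T\Sigma^{-1}\alpha=2s^2/(1-\rho^2)$. The two subgroup scores are uncorrelated, and each has variance $s^2$ and mean difference $s^2$. This means that $a_1\perp a_2$ and $\|a_i\|^2=a_i^T\beta=s^2$. Hence $P\beta=a_1+a_2$ and $\|P\beta\|^2=2s^2=(1-\rho^2)\|\beta\|^2$, which is equality. Varying $s$ gives every value of $e_1$ in $(0,1/2)$.

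*Remark 2.* The EEG data of Huy et al. (2014) are centred over time and over electrodes. This makes $U$ and $V$ singular, and the authors discard the zero eigenvalue when they compute condition numbers. The proof above justifies this for known parameters.

Let $U$ and $V\neq0$ be positive semidefinite with all $u_{ii}>0$. Assume that $\alpha$ lies in the column space of $\Sigma$, and use Moore–Penrose inverses in every score. Write $U_0=FF^T$ and $V=GG^T$, where $F$ and $G$ have full column rank, and put $C=(D_U^{1/2}F)\otimes G$. Then $CC^T=\Sigma$, and we still have $\alpha=C\beta$ and, almost surely, $X-\mu=CZ$ with $Z\sim N(\pm\beta/2,I)$, now in dimension $\operatorname{rank}\Sigma$. Since $C^T\Sigma^+C=I$ and $G^TV^+G=I$, equations (1) and (2) hold with $M=F^TF\otimes I$. The eigenvalues of this matrix are the nonzero eigenvalues of $U_0$. So (3) holds with $\kappa$ equal to the ratio of the largest to the smallest nonzero eigenvalue of $U_0$.

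## 6 Conclusion

For two normal classes with known means and known common covariance matrix, two-step LDA projects the standardized mean difference onto the span of the subgroup scores. In a separable model, a suitable multiple of the sum of the scores approximates that difference with relative error at most $(\kappa-1)/(\kappa+1)$. The projection is at least as close, and this yields the error bound.
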